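# MINIMIZING SEQUENCES IN DUAL VECTOR SPACES: A SHORT PROOF OF TWO BOUNDEDNESS CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ernst, Théra and Volle proved that a self-equilibrated extended-real-valued function with an affine minorant is bounded below. We prove this theorem in full generality in four sentences, directly from the definitions, by testing the definition of a growth direction on a minimizing sequence. No conjugate, barrier cone, auxiliary lemma or case distinction is needed. Their companion criterion for sublevel sets is obtained in the same way.

The same test shortens the proofs of their two results on attainment of the infimum. It also characterizes the dual pairs for which every self-equilibrated proper lower semi-continuous convex function has a minimizer.

*2020 Mathematics Subject Classification.* 46N10, 46A20, 49J27.

*Key words and phrases.* Self-equilibrated set, self-equilibrated function, growth direction, affine minorant, minimizing sequence.

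## 1. INTRODUCTION AND NOTATIONS

This note is concerned with conditions under which an extended-real-valued function $\Phi$ on a vector space is bounded below, and with how little is needed to prove them.

The classical conditions involve the Fenchel–Legendre conjugate $\Phi^\star$, whose value at the origin is $-\inf\Phi$. For proper lower semi-continuous convex functions, they can be drawn from the qualification conditions of Moreau–Rockafellar [5], Attouch–Brézis [2] and Moussaoui–Volle [6]. These criteria are compared in the introduction of [3].

Ernst, Théra and Volle [3] took another route, which requires neither convexity nor a topology. They introduced self-equilibrated sets and functions (Definitions 1 and 2 below) and obtained two criteria:

**(A)** if $\Phi$ has an affine minorant on a self-equilibrated sublevel set, then $\Phi$ is bounded below [3, Theorem 1];

**(B)** if $\Phi$ is self-equilibrated and has an affine minorant on the whole space, then $\Phi$ is bounded below [3, Theorem 3].

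Criterion (B) is the main one, since (A) is shown in [3] to follow from it. The only earlier proof of (B) known to us is that of [3, §3.2]. It relies on a description of growth directions through the barrier cones of sublevel sets. It then cuts the space into two half-spaces and bounds $\Phi$ on each by a different argument.

Our purpose is to replace these steps by one observation: *along a sequence on which $\Phi$ tends to $-\infty$, so does every minorant of $\Phi$.* The starting point is unchanged and is due to [3]: the slope of an affine minorant is a growth direction, and hence so is its opposite. The original proof is already short, so the saving in (B) itself is modest in absolute terms. It becomes considerable for the attainment results of [3].

Section 2 illustrates the observation on criterion (A). Section 3, which can be read independently, contains the proof of (B) and a comparison with the original. Section 4 treats attainment of the infimum and answers the question that closes [3]. Nothing from that section is used in the proofs of (A) and (B).

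### 1.1. Definitions and notations

Throughout, $X$ and $Y$ are real vector spaces placed in separated duality by a bilinear form $\langle\cdot,\cdot\rangle$. Functions $\Phi$ on $X$ may take both values $\pm\infty$. The sublevel sets of $\Phi$ are the sets $[\Phi\le t]=\{x\in X:\Phi(x)\le t\}$, $t\in\mathbb R$. Sequences are indexed by $n\ge1$.

An *affine map* is a map $\langle\cdot,y\rangle+r$ with $y\in Y$ and $r\in\mathbb R$, and $y$ is its *slope*. The class $\Gamma_0(X)$ consists of the pointwise suprema of nonempty families of affine maps, the constant $+\infty$ excluded. When $X$ is a Hausdorff locally convex space and $Y$ is its topological dual $X^\star$, the Fenchel–Moreau theorem identifies $\Gamma_0(X)$ with the class of proper lower semi-continuous convex functions (see [5] or [8, Theorem 2.3.3]).

## 2. SELF-EQUILIBRATED SETS: THE FIRST CRITERION

**Definition 1** ([3]). *A set $S\subseteq X$ is self-equilibrated if, for each $y\in Y$, the map $\langle\cdot,y\rangle$ is bounded below on $S$ whenever it is bounded above on $S$.*

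**Theorem 1** ([3, Theorem 1]). *Suppose that a sublevel set $S=[\Phi\le t]$ is self-equilibrated and that $\Phi\ge\langle\cdot,y\rangle+r$ on $S$ for some $y\in Y$, $r\in\mathbb R$. Then $\Phi$ is bounded below on $X$.*

*Proof of Theorem 1:* On $S$ we have $\langle\cdot,y\rangle\le t-r$, so $\langle\cdot,y\rangle$ is bounded below on $S$. If there were points $x_n$ with $\Phi(x_n)\le t-n$, they would lie in $S$ and satisfy $\langle x_n,y\rangle\le t-r-n$, a contradiction. □

This is the argument of [3, Proposition 1], rewritten along a sequence. In this form it carries over to self-equilibrated functions, even though such a function may have no self-equilibrated sublevel set.

## 3. GROWTH DIRECTIONS: THE MAIN CRITERION

**Definition 2** ([3]). *An element $y\in Y$ is a growth direction of $\Phi$ if, for every $S\subseteq X$,*

$$\sup_{x\in S}\langle x,y\rangle=+\infty\quad\Longrightarrow\quad\sup_{x\in S}\Phi(x)=+\infty. \tag{1}$$

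*The set of growth directions is denoted by $G_\Phi$. The function $\Phi$ is self-equilibrated if $G_\Phi$ is a linear subspace of $Y$.*

**Theorem 2** ([3, Theorem 3]). *Let $\Phi:X\to\mathbb R\cup\{-\infty,+\infty\}$ be self-equilibrated, and suppose that $\Phi\ge\langle\cdot,y\rangle+r$ on $X$ for some $y\in Y$, $r\in\mathbb R$. Then $\Phi$ is bounded below.*

### 3.1. Proof of the main criterion

*Proof of Theorem 2:* Taking suprema in $\Phi\ge\langle\cdot,y\rangle+r$ gives $y\in G_\Phi$, and hence $-y\in G_\Phi$. Suppose that $\Phi$ is unbounded below, and choose points $x_n$ with $\Phi(x_n)\le-n$. Then

$$\langle x_n,-y\rangle\ \ge\ r-\Phi(x_n)\ \ge\ r+n .$$

So on $S=\{x_n:n\ge1\}$ the map $\langle\cdot,-y\rangle$ is unbounded above while $\Phi\le0$, which contradicts $-y\in G_\Phi$. □

### 3.2. Comparison and consequences

The proof in [3] has four steps.

1. An element $y$ of the effective domain of $\Phi^\star$ is a growth direction (Proposition 5 there), hence so is $-y$.
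2. Growth directions are bounded above on sublevel sets (Lemma 1 there). One chooses a level $m>\inf\Phi$ and forms the constant $s=\sup_{[\Phi\le m]}\langle\cdot,-y\rangle$.
3. On one side of $\{\langle\cdot,y\rangle=-s\}$, the function $\Phi$ is bounded below by $m$.
4. On the other side, Fenchel's inequality bounds it below by $-s-\Phi^\star(y)$.

The first sentence of our proof establishes step 1. Steps 2–4, with their lemma, their two constants and their two cases, are replaced by the displayed inequality.

**Remark 1.** The last three sentences of the proof use only that $-y\in G_\Phi$. Therefore *an arbitrary function $\Phi$ is bounded below if and only if it has an affine minorant whose slope $y$ satisfies $-y\in G_\Phi$.* For necessity, take $y=0$.

Since every member of $\Gamma_0(X)$ has an affine minorant, we also recover the following statement.

**Corollary 1** ([3, Theorem 4]). *Let $X$ be a Hausdorff locally convex space and $Y=X^\star$. Every self-equilibrated proper lower semi-continuous convex function on $X$ is bounded below.*

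**Remark 2.** Convexity is assumed when this result is announced in the introduction of [3], but the word is missing from the statement of Theorem 4 there. It is needed: the function $\Phi(x)=-x^2$ on $\mathbb R$ has $G_\Phi=\{0\}$.

## 4. FINAL REMARKS: ATTAINMENT OF THE INFIMUM

Applying (1) to a minimizing sequence also shows when the infimum is attained. To a sequence $(x_n)$ in $X$ we attach the linear subspace

$$W=\{y\in Y:\ \sup_n|\langle x_n,y\rangle|<+\infty\}.$$

**Definition 3.** *A point $x\in X$ is a generalized limit of $(x_n)$ if*

$$\langle x,y\rangle\le\limsup_n\,\langle x_n,y\rangle\qquad\forall y\in W. \tag{2}$$

When $W=Y$, this is a classical condition in the theory of weak compactness, associated with Šmulian's criterion on nested convex sets (see [7] and [4]). Here the sequence may be unbounded.

**Theorem 3.** *For a dual pair $(X,Y)$ the following are equivalent:*

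*(i) every sequence in $X$ has a generalized limit;*

*(ii) every self-equilibrated function in $\Gamma_0(X)$ attains its infimum.*

The first implication below follows the direct method of the calculus of variations. The second adapts the familiar device of weighting the distances to a nested sequence of convex sets.

*Proof of Theorem 3:* Assume (i), and let $\Phi\in\Gamma_0(X)$ be self-equilibrated. Choose $(x_n)$ so that the values $\Phi(x_n)$ are finite, nonincreasing and tend to $\inf\Phi$. Let $x$ be a generalized limit of $(x_n)$.

If $\langle\cdot,y\rangle+r$ minorizes $\Phi$, then $\pm y\in G_\Phi$, as in the proof of Theorem 2. Since $\Phi$ is bounded above on $\{x_n:n\ge1\}$, relation (1) gives $y\in W$. Hence

$$\langle x,y\rangle+r\le\limsup_n\big(\langle x_n,y\rangle+r\big)\le\inf\Phi .$$

Taking the supremum over all affine minorants yields $\Phi(x)\le\inf\Phi$.

Conversely, assume (ii) and let $(x_n)$ be any sequence. Put

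$$D=\{y\in Y:\ |\langle x_k,y\rangle|\le1\ \ \forall k\},\qquad s_n(y)=\sup_{k\ge n}\langle x_k,y\rangle,$$

so that $|s_n|\le1$ on $D$. Define

$$\Phi(x)=\sup_{n\ge1,\ y\in D}\frac{\langle x,y\rangle-s_n(y)}{n},\qquad p(x)=\sup_{y\in D}\langle x,y\rangle .$$

Both functions are nonnegative because $0\in D$. At $x=x_k$, the terms defining $\Phi$ are nonpositive for $n\le k$ and at most $2/k$ for $n>k$. Thus $\Phi\in\Gamma_0(X)$ and $\inf\Phi=0$.

Moreover $p-1\le\Phi\le p+1$, so $G_\Phi=G_p$. By (1), the growth directions of any function form a convex cone containing $0$. As $p$ is even, replacing $S$ by $-S$ in (1) gives $G_p=-G_p$. Hence $\Phi$ is self-equilibrated.

By (ii), $\Phi(x)=0$ for some $x$. This means that $\langle x,y\rangle\le s_n(y)$ for all $n$ and all $y\in D$. Letting $n\to\infty$ gives the inequality in (2) for $y\in D$. It extends to $W=\mathbb R_+D$ by homogeneity. □

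For any sequence, the right-hand side of (2) is a finite sublinear function of $y\in W$. By the Hahn–Banach theorem it majorizes a linear form on $W$. Extending this form, we obtain a linear form $\ell$ on $Y$ with

$$\ell(y)\le\limsup_n\,\langle x_n,y\rangle\qquad\forall y\in W. \tag{3}$$

Condition (i) asks only that some such $\ell$ be represented by a point of $X$.

**Corollary 2** ([3, Proposition 11]). *If $X$ is the algebraic dual of $Y$, then every self-equilibrated function in $\Gamma_0(X)$ attains its infimum.*

*Proof of Corollary 2:* The form $\ell$ in (3) belongs to $X$, so (i) holds. □

Only the first implication of Theorem 3 is used here. The proof in [3] relies on a description of $G_\Phi$ in terms of $\Phi^\star$, compactness of a product of intervals, the Mackey topology and separation from an epigraph.

The next statement is proved for Banach spaces in [3, Proposition 12], using a result of [1] in the reflexive case and James's theorem otherwise. We need neither result, nor completeness.

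**Corollary 3.** *If $X$ is an infinite-dimensional normed space and $Y=X^\star$, then some self-equilibrated function in $\Gamma_0(X)$ does not attain its infimum.*

*Proof of Corollary 3:* There are $e_k\in X$ and $f_k\in X^\star$ with $\langle e_j,f_k\rangle=\delta_{jk}$. Indeed, given the first $n\ge0$ pairs, choose $e_{n+1}\ne0$ annihilated by $f_1,\dots,f_n$. It lies outside the span of $e_1,\dots,e_n$, so the Hahn–Banach theorem supplies $f_{n+1}$.

Set $x_n=\sum_{k\le n}k\|f_k\|e_k$. Then $\langle x_n,f_k\rangle=k\|f_k\|$ for $n\ge k$, so $\pm f_k\in W$. A generalized limit $x$ would satisfy $\langle x,f_k\rangle=k\|f_k\|$, and hence $\|x\|\ge k$, for every $k$. Thus (i) fails, and so does (ii). □

At the end of [3] it is asked whether a self-equilibrated function in $\Gamma_0(X)$ without a minimizer exists on locally convex spaces that are neither Banach spaces nor covered by Corollary 2. The answer depends on the space, and Theorem 3 gives the exact condition. By Corollary 3, such a function exists on every incomplete normed space. None exists on the following space, a standard source of examples concerning countable compactness.

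**Example 1.** Let $I$ be uncountable, and let $X\subset\mathbb R^I$ be the space of countably supported families, with the product topology. Its dual $Y$ is the space of finitely supported families, with canonical basis $(u_i)_{i\in I}$.

Any sequence in $X$ is supported in a single countable set $J\subset I$. Let $\ell$ satisfy (3) for this sequence. For $i\notin J$, applying (3) to $\pm u_i$ gives $\ell(u_i)=0$. So the family $(\ell(u_i))_{i\in I}$ belongs to $X$ and represents $\ell$. By Theorem 3, every self-equilibrated function in $\Gamma_0(X)$ attains its infimum.

However, $X$ is not the algebraic dual of $Y$, since no point of $X$ represents the form $y\mapsto\sum_i y_i$. Nor is $X$ normable, by Corollary 3.
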